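# The Singleton Alignment Chain Bound for Distributed Index Coding: No Coefficient Can Be Lowered

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Sadeghi showed that a singleton weighted alignment chain bounds the symmetric rate of a multi-server index coding problem by a weighted sum of the link capacities. We determine how far these weights can be lowered, for chains of any length and any tower heights whose messages are distinct. For general codes, no weight can be lowered. In the problem with no interference beyond the chain, the bound equals the symmetric capacity on a nonempty open cone of link capacities. For linear codes, we find the entire capacity region of this problem and the unique best reduction of the weights, which nearly halves some of them on long chains. Linear codes achieve capacity when the chain has length at most two. For every longer chain they fall short throughout the cone, where we meet the bound with nonlinear codes. We also show that finitely many linear inequalities cannot describe the achievable rates and link capacities of the seven-message chain of length three.

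## I. Introduction

In index coding [1], [2], messages are broadcast to receivers that already know some of them. In distributed index coding (DIC), the messages are spread over several servers, each with its own broadcast link. General inner and outer bounds appear in [3]–[5]. They determine, for example, the sum-capacity of every four-message problem with equal links [5].

The alignment chain of Maleki, Cadambe and Jafar [6] gives an explicit converse for a single server, and Jafar [7] identified classes of problems on which it is tight. Liu and Sadeghi [8] placed towers of messages on the edges of the chain and extended the resulting bounds to DIC. They later strengthened the single-server bounds by a recursive construction [9].

Their DIC bound for singleton chains [8, Theorem 3] has a curious feature. A server that stores the last message of the chain may be charged twice for another message, however far away that message lies. This looks like a loss in the proof. The only evidence of tightness in [8] is a chain of length two with equal links.

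We show that every one of these charges is necessary. For each singleton chain with distinct messages, consider the problem that has only the interference required by the chain. We prove that the bound is its exact symmetric capacity on an open cone of link capacities (Theorem 1).

For linear codes, some charges are unnecessary as soon as the chain has length three. We find the linear capacity region for all link capacities (Theorem 2) and the best linear improvement of the bound (Theorem 3). Linear codes are optimal for all link capacities exactly when the length is at most two (Theorem 4). The longer versions of the equal-link example of [8] all need nonlinear codes to reach their sum-capacity (Proposition 2). Finally, a chain of length three requires infinitely many linear bounds (Theorem 5). We do not treat the crossing towers of [8, Theorem 4].

Nonlinear codes are known to beat linear codes on specially constructed index coding problems [6], [10], [11]. Chan and Grant [12] turned violations of the Ingleton inequality into nonlinear network codes, and Matúš's infinite family of inequalities [13] into non-polyhedral network capacity regions. We use both ideas. Our main step is a family of distributions that makes the whole chain converse tight and that separate servers can realize.

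*Notation:* We write $[a:b]=\{a,\dots,b\}$ and $[b]=[1:b]$. The binary entropy function is $H_b$, and a *sign* is a $\pm1$-valued variable. Braces are often omitted in arguments of set functions.

## II. System Model

We use the model of [5], [8]. There is a set $\Omega$ of $n$ independent uniform messages $X_i\in\{0,1\}^{u_i}$. Receiver $i$ wants $X_i$ and knows every other message except those in its interfering set $B_i$. Each nonempty $J\subseteq\Omega$ is a server, which broadcasts an $r_J$-bit function $Y_J$ of $X_J$. We write $Y$ for the tuple of all outputs.

A pair $(\mathbf R,\mathbf C)$ is achievable if codes with arbitrarily small error probability satisfy $R_i\le u_i/r$ and $C_J\ge r_J/r$, where the positive integer $r$ may depend on the code. The capacity region $\mathscr C(\mathbf C)$ is the closure of the set of achievable $\mathbf R$. Its largest symmetric rate and sum-rate are $C_{\rm sym}(\mathbf C)$ and $C_{\rm sum}(\mathbf C)$. For a set $Q$ of servers, let $C(Q)=\sum_{J\in Q}C_J$.

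By time sharing,
$$\mathscr K=\{(\mathbf R,\mathbf C):\mathbf R\in\mathscr C(\mathbf C)\}$$
is a convex cone. We define $\mathscr K_{\rm lin}$ in the same way for encoders that are linear over a given finite field $\mathbb F$, with arbitrary lengths counted in symbols.

A function $w'$ on servers is *valid* if
$$\sum_{i\in\Omega}R_i\le\sum_Jw'(J)C_J \tag{1}$$
holds on $\mathscr K$, and *linearly valid* if it holds on $\mathscr K_{\rm lin}$.

## III. Preliminaries

We recall the chain and the bound of [8], renaming the ground messages $0,\dots,m$.

**Definition 1 (Singleton Weighted Alignment Chain, [8]).** A chain of length $m\ge1$ consists of *ground messages* $0,\dots,m$ and nonempty *towers* $K_j=\{k_1(j),\dots,k_{h_j}(j)\}$, $j\in[m]$, such that

1. $0\in B_m$ or $m\in B_0$;
2. $\{j-1,j,k_1(j),\dots,k_{\ell-1}(j)\}\subseteq B_{k_\ell(j)}$ for all $j\in[m]$ and $\ell\in[h_j]$.

We call $\{j-1,j\}$ *edge* $j$ and $h_j$ its *height*. Throughout, the messages of a chain are distinct.

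Server $J$ is *charged* at edge $j$ if it meets $\{j-1\}\cup K_j$ or contains $\{j,m\}$. Its weight is the number of charges:
$$w(J)=\bigl|\{j\in[m]: J\cap(\{j-1\}\cup K_j)\ne\emptyset\ \text{ or }\ \{j,m\}\subseteq J\}\bigr|. \tag{2}$$

**Proposition 1 ([8, Theorem 3]).** Every DIC problem containing such a chain satisfies
$$C_{\rm sym}(\mathbf C)\le\frac{\sum_Jw(J)C_J}{m+1+\sum_jh_j}.$$

To test this bound, we give the receivers all the side information that the chain permits.

**Definition 2 (Bare Chain).** The *bare chain* is the DIC problem whose only messages are those of the chain, with equality in Condition 2, $B_m=\{0\}$, and $B_t=\emptyset$ for $t\in[0:m-1]$.

The other choice in Condition 1 gives the same region. Both choices require that $X_0$ and $X_m$ be recoverable from $Y$ and the remaining messages. Any converse that assumes only the presence of a chain must hold for the bare chain.

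## IV. Main Results

### A. Optimality for General Codes

Call a point of $\mathscr K$ *tight* if $\sum_iR_i=\sum_Jw(J)C_J$.

**Theorem 1.** For every bare chain, $w$ is valid, and the tight points span the hyperplane $\sum_iR_i=\sum_Jw(J)C_J$. Moreover, there is a nonempty open cone $\mathscr O$ of positive link capacity tuples on which
$$C_{\rm sym}(\mathbf C)=\frac1n\sum_Jw(J)C_J .$$

The proof is in Appendix A. Thus the bound defines a facet of $\mathscr K$. Lowering any one of its $2^n-1$ coefficients makes Proposition 1 false, and no converse of any form improves it on $\mathscr O$.

### B. The Best Improvement for Linear Codes

A *component* is an interval $[a:b]\subsetneq[0:m]$ with $a\le b$, or a single tower message. For $j\in[m]$, let $\mathcal I_j$ be the set of components that meet $\{j-1,j\}\cup K_j$. Let $\mathcal I_0$ be the set of those that meet $\{0,m\}$. For a family $\mathcal F$ of components, let $\Gamma(\mathcal F)$ be the set of servers that contain some member of $\mathcal F$.

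**Theorem 2.** For every bare chain and every finite field, $(\mathbf R,\mathbf C)\in\mathscr K_{\rm lin}$ if and only if there are component rates $s_I\ge0$ with $R_i=\sum_{I\ni i}s_I$ for all $i$ and
$$\sum_{I\in\mathcal F}s_I\le C(\Gamma(\mathcal F)),\qquad j\in[0:m],\ \mathcal F\subseteq\mathcal I_j. \tag{3}$$

The achievability part is a linear version of cooperative composite coding [4], [5].

Now replace the pair $\{j,m\}$ in (2) by the whole interval:
$$w_{\rm lin}(J)=\bigl|\{j\in[m]: J\cap(\{j-1\}\cup K_j)\ne\emptyset\ \text{ or }\ [j:m]\subseteq J\}\bigr|.$$

**Theorem 3.** For every bare chain and every finite field, $w_{\rm lin}$ is linearly valid. Every linearly valid $w'\le w$ satisfies $w'\ge w_{\rm lin}$.

Both theorems are proved in Appendix B. For odd $m$, the server $J=\{1,3,\dots,m\}$ has $w(J)=m$ but $w_{\rm lin}(J)=(m+1)/2$.

**Theorem 4.** For a bare chain with $m\le2$, we have $\mathscr K=\mathscr K_{\rm lin}$. For a bare chain with $m\ge3$, the linear symmetric capacity is strictly below $C_{\rm sym}(\mathbf C)$ for every $\mathbf C\in\mathscr O$.

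The proof is in Appendix C.

**Example 1.** Take $m=3$ with all heights one, so $n=7$. Let the only nonzero links be
$$C_\Omega=33,\qquad C_{\{0,2\}}=7,\qquad C_{\{1,3\}}=1 .$$
Their weights are $3,2,3$ under $w$ and $3,2,2$ under $w_{\rm lin}$. The linear sum-capacity is $115$, attained by sending sums of messages on each link separately. The sum-capacity is exactly $116$. To attain it, scale the tight point (9) in Appendix A to $C_{\{1,3\}}=1$ and send sums over the remaining capacity.

The gain from nonlinear coding does not depend on tuning the links.

**Proposition 2.** Consider a bare chain with all heights one and $C_J=1$ for every $J$. Its linear sum-capacity is
$$\sigma_m=(3m+1)2^{2m-1}-2^{m-1}.$$
For $m\ge3$, its sum-capacity is at least $\sigma_m+1/33$.

The proof is in Appendix D. The case $m=2$, with $\sigma_2=54$, is the problem of [8, Example 4].

### C. A 7-Message Chain That Needs Infinitely Many Bounds

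**Theorem 5.** Consider the bare chain with $m=3$ and all heights one. Let $\sigma(c)$ be its sum-capacity when $C_\Omega=1$, $C_{\{0,2\}}=C_{\{1,3\}}=c$, and all other links are zero. Then
$$\sigma(c)<3+5c\quad\text{for all }c>0,\qquad\text{and}\qquad\lim_{c\downarrow0}\frac{\sigma(c)-3}{c}=5 .$$

The proof is in Appendix E. Here the chain bound is $3+5c$, and linear codes reach only $3+4c$. The chain bound is therefore tangent to $\sigma$ at $0$ and meets it nowhere else. It follows that $\mathscr K$ is not polyhedral. In particular, Shannon-type inequalities on the messages and server outputs do not determine it.

## Appendix A: Proof of Theorem 1

We first reprove the bound of [8] in sum-rate form, keeping track of its slack. We then construct a tight point for each server.

### 1) The converse

Fix $(\mathbf R,\mathbf C)\in\mathscr K$. Take codes with vanishing error whose message rates tend to $\mathbf R$, fixing surplus message bits if necessary. Pass to a subsequence on which all entropies divided by $r$ converge. In all converse arguments, $H$ denotes these limits.

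For $S\subseteq\Omega$ and a set $Q$ of servers, define
$$\nu(S)=H(X_S\mid Y,X_{\Omega\setminus S}),\qquad \mu(Q;i)=H(X_i\mid Y_{Q^c},X_{\Omega\setminus\{i\}}).$$
The function $\nu$ is supermodular. Fano's inequality gives
$$\nu(i)=\nu(0,m)=0,\qquad \nu(S\cup K_j)=\nu(S)\quad\text{for }S\subseteq\{j-1,j\}. \tag{4}$$
For the last equality, decode the tower from the top down.

**Lemma 1.**

(a) $\sum_{i\in S}\mu(Q;i)\le C(Q)+\nu(S)$.

(b) If $Q$ contains every server storing $i$, then $\mu(Q;i)=R_i$.

(c) If $i\notin D$ and $Q$ contains every server storing $i$ together with a member of $D$, then $\mu(Q;i)\ge\nu(D\cup\{i\})-\nu(D)$.

*Proof.* By the chain rule, the sum in (a) is at most $H(X_S\mid Y_{Q^c},X_{\Omega\setminus S})\le H(Y_Q)+\nu(S)$. Part (b) follows from message independence.

For (c), let $Y'$ collect the outputs of the servers outside $Q$ that store $i$, and put $T=\Omega\setminus(D\cup\{i\})$. Then $X_D$ is independent of $(X_i,X_T,Y')$. Hence
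$$\mu(Q;i)=H(X_i\mid Y',X_T)\ge H(X_i\mid Y,X_T)=\nu(D\cup\{i\})-\nu(D).\qquad\blacksquare$$

For arbitrary variables $V_0,\dots,V_m$, we also write $\nu(S)=H(V_S\mid V_{[0:m]\setminus S})$. For $j\in[m-1]$, put $T_j=[0:m]\setminus\{j-1,j,m\}$ and
$$\psi_j=H(V_j\mid V_{T_j}),\qquad \eta_j=I(V_{j-1};V_m\mid V_{T_j}).$$
Expanding the entropies gives $\psi_j-\eta_j=\nu(j-1,j)-\nu(j)+\nu(j,m)-\nu(j-1,m)$. Summing over $j$, we obtain
$$\sum_{j=1}^m\nu(j-1,j)-\sum_{j=1}^{m-1}\nu(j)-\nu(0,m)=\sum_{j=1}^{m-1}(\psi_j-\eta_j). \tag{5}$$

Take $V_t=X_t$, with all entropies conditioned on $Y$ and the tower messages. The two meanings of $\nu$ then agree. Let $Q_j$ be the set of servers charged at edge $j$. For $j<m$, apply Lemma 1 with $S=\{j-1,j\}\cup K_j$, using $D=\{j-1,m\}$ for message $j$. This gives
$$R_{j-1}+\sum_{k\in K_j}R_k+\psi_j\le C(Q_j)+\nu(j-1,j).$$
For $j=m$, the same holds with $R_m$ in place of $\psi_j$. Adding these inequalities and using (4) and (5), we get
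$$\sum_iR_i+\sum_{j=1}^{m-1}\eta_j\le\sum_Jw(J)C_J. \tag{6}$$
Thus $w$ is valid.

### 2) From distributions to codes

A *design* consists of a family $\mathcal L$ of nonempty subsets of $[0:m]$ and signs $W=(W_{L,t}:L\in\mathcal L,\ t\in L)$ with rational joint probabilities. We require that each block $W_L=(W_{L,t})_{t\in L}$ have a probability mass function of the form
$$2^{-|L|}\Bigl(1+\rho_L\prod_{t\in L}v_t\Bigr).$$
In particular, every proper part of a block is uniform. Put
$$c_L=|L|-H(W_L),\qquad c_*=\sum_LH(W_L)-H(W).$$
Let $V_t=(W_{L,t})_{L\ni t}$ be the signs at *position* $t$, and let $n_t$ be their number. Let $e(L)$ be the number of edges that meet $L$. In Lemmas 2 and 3, the quantities $\nu,\psi_j,\eta_j$ refer to these $V_t$.

**Lemma 2.** Suppose that $c_*$ and all $c_L$ are positive. Give server $\Omega$ capacity $c_*$, each server $L\in\mathcal L$ capacity $c_L$, and all others capacity zero. Then
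$$C_{\rm sum}\ge mc_*+\sum_Le(L)c_L-\sum_{j=1}^{m-1}(n_j-\psi_j+\eta_j). \tag{7}$$

*Proof.* We use the following covering fact, which goes back to Ahlswede [14]. Let a finite group act transitively on $\mathcal X$, and let $\emptyset\ne\mathcal T\subseteq\mathcal X$. Then there is a list of $\lceil(1+\ln|\mathcal X|)|\mathcal X|/|\mathcal T|\rceil$ group elements such that every point is mapped into $\mathcal T$ by one of them. A random list works by the union bound.

*Step 1: covering.* Let $N$ be a multiple of the denominators of the law of $W$. Take independent uniform strings $U_{L,t}\in\{\pm1\}^N$ and put $U_t=(U_{L,t})_{L\ni t}$.

Server $L$ computes the index $Z_L$ of a pattern of sign changes that maps $(U_{L,t})_{t\in L}$ into the type class of $W_L$. This needs $Nc_L+O(\log N)$ bits.

Server $\Omega$ can compute all these indices, which we denote by $Z_{\mathcal L}$. Permuting the $N$ coordinates separately in each block is a transitive action on the product of the type classes. Server $\Omega$ computes the index $Z_*$ of a tuple of permutations that maps the result into the type class of $W$. This needs $b=Nc_*+O(\log N)$ bits.

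Given $Z=(Z_{\mathcal L},Z_*)$, each string is transformed by a known bijection, and the images have the joint type of $W$. Counting conditional type classes gives $H(U_S\mid Z,U_{S'})\le NH(V_S\mid V_{S'})$ for disjoint $S,S'\subseteq[0:m]$. Also,
$$H(U\mid Z)\ge H(U)-H(Z)\ge NH(W)-O(\log N).$$
Together these imply
$$H(U_S\mid Z,U_{[0:m]\setminus S})=N\nu(S)+O(\log N).$$

Write $U^{(j)}=U_{[0:m]\setminus\{j-1,j\}}$. Any nonempty part of $W_L$, given the rest of $W_L$, has entropy equal to its size minus $c_L$. The same counting, block by block, therefore gives
$$H(U_{j-1},U_j\mid Z_{\mathcal L},U^{(j)})\le N\Bigl(n_{j-1}+n_j-\sum_{L\text{ meets edge }j}c_L\Bigr).$$
Since $Z_*$ is a function of $U$, subtracting $H(U_{j-1},U_j\mid Z,U^{(j)})$ yields
$$\theta_j:=H(Z_*\mid Z_{\mathcal L},U^{(j)})\le N\Bigl(n_{j-1}+n_j-\sum_{L\text{ meets edge }j}c_L-\nu(j-1,j)\Bigr)+O(\log N).$$

*Step 2: tower messages.* Take $M$ independent copies of Step 1 and fix $\epsilon>0$. Message $x_{k_1(j)}$ has $\max\{0,\lfloor M(b-\theta_j-2\epsilon)\rfloor\}$ bits, and the higher floors have rate zero. Server $L$ sends $Z_L^M$. Server $\Omega$ sends
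$$Z_*^M+\sum_jG_jx_{k_1(j)}\in\mathbb F_2^{Mb},$$
where the $G_j$ are uniform random binary matrices.

Receiver $k_1(j)$ cancels the other towers. With probability tending to one, its knowledge of $Z_{\mathcal L}$ and $U^{(j)}$ in all copies confines $Z_*^M$ to a list of size $2^{M(\theta_j+\epsilon)}$. By the union bound, a wrong message is consistent with this list with probability at most $2^{-M\epsilon}$.

*Step 3: ground messages.* A ground receiver knows every tower message, so it obtains $Z^M$. Let $a_t$ be the entropy of $U_t$ given $Z$ and the $U_{t'}$ known to receiver $t$. By Slepian–Wolf coding, a random linear hash of $\lceil M(a_t+\epsilon)\rceil$ bits would allow it to recover $U_t^M$.

We do not transmit the hashes. Instead, we fix all matrices and all hash values so that the conditional error probability is at most its average. The $U_t^M$ are then independent and uniform on affine subspaces of dimension at least $M(Nn_t-a_t-\epsilon)-1$. These subspaces are the ground message sets. By the chain rule,
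$$\sum_{t=0}^ma_t=N\Bigl(\sum_{t=1}^{m-1}\nu(t)+\nu(0,m)\Bigr)+O(\log N).$$

Divide all lengths by $MN$, and let $M\to\infty$, $\epsilon\to0$ and $N\to\infty$ in this order. The logarithmic overheads can be absorbed because all links used have positive capacity. The sum-rate is at least
$$mc_*+\sum_Le(L)c_L-\sum_{j=1}^{m-1}n_j+\sum_{j=1}^m\nu(j-1,j)-\sum_{j=1}^{m-1}\nu(j)-\nu(0,m).$$
By (5), this is the right side of (7). $\blacksquare$

### 3) Designs with no slack

A set of messages is *conflict-free* if none of them interferes at the receiver of another. Sending their sum over a unit link gives each of them rate one. For $a\in[m-2]$, put $L_a=[0:m-1]\setminus\{a\}$.

**Lemma 3.** Let $m\in L_0\subseteq[m]$. There is a tight point with $C_{L_0}>0$ whose other nonzero links are among $\Omega$ and the $L_a$, $a\in[m-2]$.

*Proof.* Let $G=L_0\cap[m-2]$. If $G=\emptyset$, then $L_0$ is $\{m\}$ or $\{m-1,m\}$. It is conflict-free and $w(L_0)=|L_0|$, so a sum gives the required point. Assume now that $G\ne\emptyset$.

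Let $\beta,\gamma$ be independent uniform signs, and let $\alpha$ equal $\beta$ or $\gamma$ according to a fair coin. Define
$$f=\begin{cases}\alpha,&\alpha=\beta=\gamma,\\ -4\alpha/5,&\alpha=\beta\ne\gamma,\\ 2\alpha/5,&\alpha=\gamma\ne\beta.\end{cases}$$
The three cases have probabilities $1/2,1/4,1/4$. Direct calculation gives
$$\mathsf E[\alpha\gamma]=\tfrac12,\qquad \mathsf E[f\mid\alpha,\gamma]=\tfrac45\gamma,\qquad \mathsf E[f\mid\alpha,\beta]=\tfrac25\alpha,\qquad \mathsf E[f\mid\beta]=\tfrac15\beta. \tag{8}$$

We build a design on $\mathcal L=\{L_0\}\cup\{L_a:a\in G\}$. Independently for each $a\in G$, take a copy $(\alpha_a,\beta_a,\gamma_a,f_a)$ and place one sign at every position in $[0:m-1]$:

- the signs $W_{L_a,t}$, $t<a$, are uniform subject to having product $\alpha_a$;
- $W_{L_0,a}=\beta_a$;
- the signs $W_{L_a,t}$, $a<t<m$, are uniform subject to having product $\gamma_a$.

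If $m-1\in L_0$, let $W_{L_0,m-1}=f_{m-1}$ be a further independent uniform sign. Finally, given all these variables, let the sign $V_m=W_{L_0,m}$ have mean $\prod_{a\in L_0\setminus\{m\}}f_a$.

By (8), this is a design with $\rho_{L_a}=1/2$ and $\rho_{L_0}=5^{-|G|}$. Thus $c_{L_a}=\kappa:=1-H_b(1/4)$ and $c_{L_0}>0$. Also $c_*>0$, because $\alpha_a$ and $\beta_a$ are dependent.

*Computing $\psi_j$.* The copies are independent, so we treat them one at a time. Consider the sign of copy $a$ at position $j$, given its signs at positions other than $j-1$ and $j$.

- If $j<a$ or $j>a+1$, then positions $j-1$ and $j$ enter the same product. The sign is uniform.
- If $j=a$, the missing position hides $\alpha_a$. The sign $\beta_a$ is uniform, since it is independent of $\gamma_a$.
- If $j=a+1$, the conditional entropy is $H(\gamma\mid\alpha)=1-\kappa$.

The sign $f_{m-1}$, if present, is independent and uniform. Hence $\sum_{j=1}^{m-1}(n_j-\psi_j)=|G|\kappa$.

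*Computing $\eta_j$.* The mean of $V_m$ given the positions $[0:m-1]\setminus\{j\}$ factors over the copies. By (8), copy $a$ contributes
$$\mathsf E[f_a\mid\beta_a,\gamma_a]\ \text{ if }j<a,\qquad \tfrac45\gamma_a\ \text{ if }j=a,\qquad \tfrac25\alpha_a\ \text{ if }j>a.$$
The sign $f_{m-1}$, if present, contributes $0$ when $j=m-1$ and itself otherwise. None of these factors involves position $j-1$. Since the law of a sign is determined by its mean, $\eta_j=0$.

We have $e(L_0)=w(L_0)$, $e(L_a)=m$, $w(L_a)=m-1$ and $w(\Omega)=m$. The right side of (7) is therefore
$$mc_*+w(L_0)c_{L_0}+|G|(m-1)\kappa=\sum_Jw(J)C_J.\qquad\blacksquare$$

For $L_0=\{1,m\}$ and any $m\ge3$, this tight point has
$$\begin{aligned}
C_{L_0}&=1-H_b(\tfrac25)\approx0.02905,\qquad C_{L_1}=1-H_b(\tfrac14)\approx0.18872,\\
C_\Omega&=H_b(\tfrac14)+H_b(\tfrac25)-\tfrac12-\tfrac14H_b(\tfrac1{10})-\tfrac14H_b(\tfrac3{10})\approx0.94466 .
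\end{aligned}\tag{9}$$
Here we used $c_*=I(\alpha,\gamma;\beta,V_m)$. In particular, $C_{L_1}<7C_{L_0}$ and $C_\Omega<33C_{L_0}$.

### 4) Extension to every server

Put $P_j=\{j-1,k_1(j)\}$, so that $w(P_j)=1$. In the next lemma, the empty set is regarded as a server that sends zero.

**Lemma 4.** Let $L\subseteq J\cap[m]$, and suppose a code uses a link of capacity $c$ at $L$. Let $\mathcal E$ be a set of edges that do not meet $L$. Suppose that for each $j\in\mathcal E$, server $J$ stores a message $i_j\in\{j-1\}\cup K_j$. Put $\mathcal E'=\{j\in\mathcal E:i_j=j-1\}$.

Move the link from $L$ to $J$, and add capacity $c$ at each $P_j$, $j\in\mathcal E'$. Then the sum-rate can be increased by $c(|\mathcal E|+|\mathcal E'|)$. A linear code remains linear.

*Proof.* Append a new part $z_j$ of rate $c$ to message $i_j$ for $j\in\mathcal E$. Append a new part $z'_j$ of rate $c$ to message $k_1(j)$ for $j\in\mathcal E'$. Server $J$ sends $y_L+\sum_{j\in\mathcal E}z_j$, and $P_j$ sends $z_j+z_j'$.

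A receiver outside tower $j$ either knows $z_j$, or knows $z'_j$ and reads $z_j$ from $P_j$. So a receiver outside all towers $j\in\mathcal E$ obtains every new part, and then $y_L$.

A receiver in a tower $j\in\mathcal E$ computes $y_L$ from its side information and obtains the new parts of the other edges as above. It then reads $z_j$ from $J$, and $z_j'$, if present, from $P_j$. Every receiver can now run its old decoder. $\blacksquare$

Given a server $J$ with $m\in J$, let $L=J\cap[m]$ and start from the point of Lemma 3 for $L$. If $m\notin J$, let $L=\emptyset$ and start from the empty code.

Let $\mathcal E$ be the set of edges at which $J$ is charged and $L$ is not. These edges satisfy the hypotheses of Lemma 4, and $|\mathcal E|=w(J)-w(L)$. We obtain a tight point with $C_J>0$ whose other nonzero links are *auxiliary*, meaning that they are among $\Omega$, the $L_a$ and the $P_j$.

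### 5) Completing the proof

Suppose that $\sum_ia_iR_i=\sum_Jb_JC_J$ at every tight point. Choose one message $k(j)$ from each tower. The conflicts among $0,k(1),1,\dots,k(m),m$ form a cycle of length $2m+1$.

For any two neighbors on this cycle, there are $m-1$ further vertices that form a conflict-free set with either one. Server $\Omega$ can send either of the two sums, and both give tight points. Hence neighbors have equal $a_i$, and all $a_i$ are equal. After subtracting a multiple of the defining equation, we may assume that they are zero.

Each auxiliary server alone supports a tight point. We have just seen this for $\Omega$. The set $L_a$ is conflict-free, and $P_j$ can send a single message. So $b$ vanishes on the auxiliary servers. The points of Part 4 now give $b_J=0$ for all $J$. Thus the tight points span the hyperplane.

The tight points form a convex cone, which therefore has nonempty interior in the hyperplane. Since $w(\{i\})=1$, the point at which server $\{i\}$ sends $x_i$ is tight. Adding suitable multiples of these points to an interior point gives an interior point with equal rates.

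Let $\mathscr O$ be the set of $\mathbf C$ for which the symmetric rate $\frac1n\sum_Jw(J)C_J$ gives an interior point. It is a nonempty open cone of nonnegative tuples, so all their entries are positive. This proves Theorem 1. $\blacksquare$

## Appendix B: Proofs of Theorems 2 and 3

*Converse for Theorem 2.* A linear code with error probability below $1/2$ admits error-free decoding. We may repeat it and discard surplus message symbols. Since the claimed region is a closed cone, it suffices to treat the exact lengths of an error-free code.

Let $\Lambda_i\subseteq\bigoplus_J\mathbb F^{r_J}$ be the column space of message $i$. It is supported on the servers storing $i$. Decodability gives $\dim\Lambda_i=u_i$ and $\Lambda_i\cap\sum_{i'\in B_i}\Lambda_{i'}=0$.

Gabriel's theorem for paths [15] states that every finite-dimensional representation of an oriented path is a direct sum of interval representations. Such a summand is one-dimensional on a run of consecutive vertices, with identity maps between them, and is zero elsewhere. Apply this to the inclusions
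$$\Lambda_0\supseteq\Lambda_0\cap\Lambda_1\subseteq\Lambda_1\supseteq\cdots\subseteq\Lambda_m .$$
The maps are injective, so every summand begins and ends at some $\Lambda_t$. Grouping the summands gives subspaces $\Phi_I\subseteq\bigcap_{t\in I}\Lambda_t$, indexed by intervals, with
$$\Lambda_t=\bigoplus_{I\ni t}\Phi_I,\qquad\Lambda_{j-1}\cap\Lambda_j=\bigoplus_{I\supseteq\{j-1,j\}}\Phi_I .$$
Since $\Lambda_0\cap\Lambda_m=0$, we have $\Phi_{[0:m]}=0$. For a tower message $k$, put $\Phi_{\{k\}}=\Lambda_k$.

By counting dimensions, $\Lambda_{j-1}+\Lambda_j$ is the direct sum of the $\Phi_I$ whose intervals meet edge $j$. The decoding conditions then show that $\sum_{I\in\mathcal I_j}\Phi_I$ is direct for every $j\in[0:m]$. Each $\Phi_I$ is supported on the servers containing $I$. Hence $s_I=\dim\Phi_I/r$ satisfies (3) and gives the correct rates.

*Achievability for Theorem 2.* After decreasing the $s_I$ slightly, scaling and rounding, we may assume that all $s_I$ and $C_J$ are integers. Split message $i$ into parts $x_{i,I}$ of length $s_I$, one for each $I\ni i$, and put $z_I=\sum_{i\in I}x_{i,I}$.

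Server $J$ sends $C_J$ linear combinations of the symbols of the $z_I$ with $I\subseteq J$. Regard the coefficients as indeterminates. By (3) and Hall's theorem, the columns belonging to each $\mathcal I_j$ have full column rank. Over a large extension of $\mathbb F$, one choice of coefficients preserves all $m+1$ ranks. The resulting code is $\mathbb F$-linear with the same rates.

Receiver $i$ can compute every $z_I$ except those with $I$ meeting $B_i\cup\{i\}$. These components all lie in one $\mathcal I_j$, so it can solve for them. No component containing $i$ meets $B_i$, so it then obtains each $x_{i,I}$. $\blacksquare$

*Proof of Theorem 3.* For $j\in[m]$, apply (3) to the family consisting of the messages of $K_j$, the intervals containing $j-1$, and the interval $[j:m]$. Every server in $\Gamma$ of this family is counted by $w_{\rm lin}$ at edge $j$. Each component $I$ belongs to exactly $|I|$ of the $m$ families. Summing gives (1) for $w_{\rm lin}$.

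Now fix $J$. Let $L$ be the longest interval $[a:m]\subseteq J\cap[m]$, with $L=\emptyset$ if $m\notin J$. It is conflict-free, so a unit link at $L$ gives sum-rate $|L|$.

Exactly $|L|$ edges meet $L$, and $w_{\rm lin}(J)$ counts all of them. Apply Lemma 4 to the remaining edges that it counts. We get a linear code of sum-rate $w_{\rm lin}(J)+|\mathcal E'|$ that uses unit links at $J$ and at $|\mathcal E'|$ servers $P_j$. If $w'\le w$ is linearly valid, this sum-rate is at most $w'(J)+|\mathcal E'|$. $\blacksquare$

## Appendix C: Proof of Theorem 4

For $m\ge3$, we have $w_{\rm lin}\le w$ and $w_{\rm lin}(\{1,m\})=2<3=w(\{1,m\})$. All links are positive on $\mathscr O$, so the claim follows from Theorems 1 and 3.

For $m\le2$, we verify (3) at an arbitrary point of $\mathscr K$. If $m=1$, all components are singletons and $\nu(\Omega)=0$. Then (3) follows from Lemma 1(a) and (b).

Let $m=2$. Put $s_{\{0,1\}}=\nu(0,1)$ and $s_{\{1,2\}}=\nu(1,2)$, and define the singleton rates by $R_i=\sum_{I\ni i}s_I$. Let $D$ be any set of neighbors of $t$ on the path $0,1,2$. Then $\nu(D)=0$ by (4), and supermodularity gives
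$$\sum_{d\in D}s_{\{d,t\}}\le\nu(D\cup\{t\})-\nu(D)\le R_t. \tag{10}$$
In particular, all $s_I$ are nonnegative.

Fix $\mathcal F\subseteq\mathcal I_j$ and let $Q=\Gamma(\mathcal F)$. We may add to $\mathcal F$ every component that contains one of its members, since this does not change $Q$. Lemma 1(b), Lemma 1(c) and (10) give, for every message $i$,
$$\mu(Q;i)\ge\sum_{I\in\mathcal F,\ I\ni i}s_I .$$
It remains to apply Lemma 1(a) to a suitable set $S$.

- If $j=0$, take $S=\{0,2\}$, for which $\nu(S)=0$.
- If $j\ge1$ and $\{j-1,j\}\in\mathcal F$, take $S=\{j-1,j\}\cup K_j$. The component $\{j-1,j\}$ is counted twice, and the extra copy cancels $\nu(S)$.
- Otherwise, the only ground component that $\mathcal F$ can contain is the other edge. Take $S=\{1\}\cup K_j$, for which $\nu(S)=0$.

In each case (3) follows. $\blacksquare$

## Appendix D: Proof of Proposition 2

Here $n=2m+1$. For a uniformly random $J\subseteq\Omega$, the weight $w_{\rm lin}$ counts edge $j$ with probability $\frac34+\frac14 2^{-(m-j+1)}$. Hence $\sum_Jw_{\rm lin}(J)=\sigma_m$, which bounds the linear sum-capacity.

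For achievability, we allow a small change of the links. If $m\ge3$, remove amounts $d_*,d_0,d_1\in[0,1]$ from the links of $\Omega$, $L_0=\{1,m\}$ and $L_1$, respectively. If $m\le2$, remove nothing.

A *run* of $J$ is a maximal interval of $J\cap[0:m]$, except that we replace $[0:m]$ by $[0:m-1]$. Give $k_1(j)$ the total capacity of the servers storing it. Give an interval $I$ the total capacity of the servers that have $I$ as a run and do not store $k_1(j)$. This total does not depend on $j$.

At most one run of a server meets any given edge. So for $j\ge1$, the members of $\mathcal I_j$ draw their rates from disjoint sets of servers containing them, and (3) holds.

For $\mathcal I_0$, let the intervals containing $0$ draw on the servers without $k_1(1)$, as at edge $1$. Let each interval containing $m$ draw on the servers that have it as a run and do store $k_1(1)$. There are equally many of these, and none of their links was reduced. So (3) holds again.

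By Theorem 2, linear codes achieve the sum-rate
$$m2^{n-1}+(m+1)2^{n-2}-2^{m-1}-md_*-2d_0-(m-1)d_1=\sigma_m-md_*-2d_0-(m-1)d_1 .$$
Removing nothing proves the first claim.

For $m\ge3$, choose $(d_*,d_0,d_1)$ proportional to the links in (9), with $d_0=1/33$. Then $d_*,d_1<1$. By Lemma 3, the removed capacity supports the sum-rate $md_*+3d_0+(m-1)d_1$. The total is $\sigma_m+1/33$. $\blacksquare$

## Appendix E: Proof of Theorem 5

We use Matúš's inequalities [13], in the form stated in [16, Theorem 1]. For variables $V_0,\dots,V_3$, denoted by their indices, put
$$\delta=I(0;3)-I(0;3\mid1)-I(0;3\mid2)-I(1;2).$$
Then, for every integer $k\ge0$,
$$k\delta\le I(0;1\mid3)+\frac{k(k+1)}2\bigl(I(0;3\mid1)+I(1;3\mid0)\bigr). \tag{11}$$
These inequalities are preserved by conditioning and by limits. The Ingleton inequality is the statement $\delta\le0$. See [17] for a study of the conditional independences that are compatible with its violation.

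*Strict inequality.* By Theorem 1, $\sigma(c)\le3+5c$. Suppose that equality holds for some $c>0$. As in Appendix A, let $V_t=X_t$, conditioned on $Y$ and the towers.

By (6), $\eta_2=I(1;3\mid0)=0$. The conditions (4) are symmetric under reversal of the chain, and so are the present link capacities. Hence (6) also applies to the reversed chain and gives $I(0;3\mid1)=0$. Letting $k\to\infty$ in (11), we obtain $\delta\le0$.

Now apply Lemma 1 to $S=\{j-1,j\}\cup K_j$ for $j=1,2,3$. Let $Q$ consist of all servers except $\{1,3\}$ for $j=1$, all except $\{0,2\}$ for $j=2$, and all servers for $j=3$. Use $D=\{0,2\}$ for message $1$ in the first case, and $D=\{1,3\}$ for message $2$ in the second. We get
$$\begin{aligned}
R_0+R_{k_1(1)}+H(1\mid3)&\le1+c+\nu(0,1),\\
R_1+R_{k_1(2)}+H(2\mid0)&\le1+c+\nu(1,2),\\
R_2+R_3+R_{k_1(3)}&\le1+2c+\nu(2,3).
\end{aligned}$$
By (4), $H(0,1,3)=H(0,2,3)=H(1,2)=H(0,1,2,3)$. Therefore
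$$\nu(0,1)+\nu(1,2)+\nu(2,3)-H(1\mid3)-H(2\mid0)=\delta .$$
Adding the three inequalities gives $3+5c\le3+4c+\delta$. This contradicts $\delta\le0$.

*Slope at zero.* Take rational $\lambda\in(0,1)$ and $0<\epsilon<(1-\lambda)^2/3$. Let the signs $V_0,\dots,V_3$ have probability mass function
$$\tfrac1{16}\bigl[(1+\lambda v_0v_1)(1+\lambda v_2v_3)+\epsilon(v_0v_2+v_1v_3+v_0v_3)\bigr].$$
This is a design with blocks $\{0,2\}$ and $\{1,3\}$, and $c_*>0$. Both blocks have $e(L)=3$ and $c_L=\kappa_\epsilon:=1-H_b((1-\epsilon)/2)$. Also $\psi_1=1$ and $\psi_2=1-\kappa_\epsilon$. After division by $c_*$, Lemma 2 gives
$$\frac{\sigma(c)-3}{c}\ge5-\frac{\eta_1+\eta_2}{\kappa_\epsilon}\qquad\text{at }c=\kappa_\epsilon/c_* . \tag{12}$$

The event $V_2=V_3$ has probability $(1+\lambda)/2$. The mean of $V_0$ given $(V_2,V_3)$ is $\pm2\epsilon/(1+\lambda)$ on this event and zero otherwise. Since $\kappa_\epsilon\sim\epsilon^2/(2\ln2)$,
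$$\frac{\eta_1}{\kappa_\epsilon}=\frac{I(V_0;V_2,V_3)-\kappa_\epsilon}{\kappa_\epsilon}\longrightarrow\frac{1-\lambda}{1+\lambda}\qquad\text{as }\epsilon\to0 .$$
The same calculation applies to $\eta_2=I(V_3;V_0,V_1)-\kappa_\epsilon$. Taking $\lambda$ close to $1$ in (12) shows that $\sup_{c>0}(\sigma(c)-3)/c=5$. Since $\sigma$ is concave and $\sigma(0)=3$, this supremum is the limit at zero. $\blacksquare$
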